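# $\mathcal H$-Consistency of One-vs-All Surrogates on Linearly Separable Distributions: A Short Proof with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Agarwal (2020) showed that, on linearly separable distributions, minimizing the one-vs-all logistic surrogate over a certain class of piecewise linear scoring functions is consistent for the class of linear classifiers. We prove this with one application of bounded convergence and a one-line inequality, without auxiliary lemmas. The proof also covers the hinge surrogate, and it improves their constant $1/\ln 2$ to the optimal $1/(2\ln 2)$. Their argument requires the true linear model to have a unique top score almost surely. We show that the bound still holds when that model breaks ties by a fixed order of the classes, and that consistency can fail when it breaks ties arbitrarily.

## 1 Introduction and Background

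Suppose a linear model labels the data without error. Does minimizing a surrogate loss drive the classification error to zero? Long and Servedio (2013) showed that it need not, even for a Bayes consistent surrogate, if the minimization is over linear scoring functions. Zhang and Agarwal (2020, Theorem 2) obtained a positive answer for the one-vs-all logistic surrogate by minimizing over a piecewise linear class $\mathcal F_{\text{spwlin}}$. This note simplifies the proof of their theorem.

**Contributions.** We keep the plan of the original proof: show that the infimum of the surrogate risk is zero, and that the surrogate risk controls the 0-1 risk. Both parts become shorter.

- For the first part, the original proof chooses a quantile of the margin distribution, computes a scale factor from it, and splits the risk into two conditional expectations. We use only the signs of the scores.
- For the second part, the original proof expands the error over all wrong labels. It then needs the predicted label to have a nonnegative score, which comes from the structure of $\mathcal F_{\text{spwlin}}$ (their Lemma 1). We compare the predicted label directly with the true one. This takes one line, holds for every score vector, and gains a factor of two.

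**Related work.** Rescaling a perfect scoring function to prove realizable consistency goes back to Long and Servedio (2013); see also Awasthi et al. (2022). Mao, Mohri and Zhong (2024a, 2024b) combine rescaling with a convergence theorem, for softmax-type losses and for learning to defer. Our first part applies their device to the one-vs-all loss. The convexity step in our second part is familiar from binary calibration (Bartlett et al., 2006), and reductions to two coordinates occur in calibration analyses of one-vs-all losses (e.g., Nowak-Vila et al., 2019). These tools are therefore not new. What we add is the resulting short proof, its optimal constant, and the treatment of ties.

**Organization.** Section 2 gives definitions, Section 3 states the results, and Section 4 contains the whole proof of the main theorem. The appendix treats ties and optimality.

## 2 Formal Definitions: Scoring Functions, Surrogates, Realizability

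**Scoring functions.** Let $\mathcal X\subseteq\mathbb R^d$, let $n\ge2$, and let $D$ be the distribution of $(X,Y)\in\mathcal X\times[n]$. *Linear scores* are functions $s_y(\mathbf x)=\mathbf w_y^\top\mathbf x+b_y$ for $y\in[n]$. The class $\mathcal H_{\text{lin}}$ consists of the classifiers $\mathbf x\mapsto\operatorname{argmax}_y s_y(\mathbf x)$. The class $\mathcal F_{\text{spwlin}}$ consists of the maps $\mathbf f:\mathcal X\to\mathbb R^n$ built from linear scores by

$$
f_y(\mathbf x)=\min_{k\ne y}\{s_y(\mathbf x)-s_k(\mathbf x)\}. \tag{1}
$$

In the learned classifier $\operatorname{argmax}\circ\mathbf f$, ties may be broken in any measurable way.

**Surrogates.** Throughout, $\phi:\mathbb R\to[0,\infty)$ is convex and nonincreasing, with $\phi(0)>0$ and $\phi(z)\to0$ as $z\to\infty$. Its one-vs-all surrogate is

$$
\psi(y,\mathbf u)=\phi(u_y)+\sum_{k\ne y}\phi(-u_k).
$$

The logistic surrogate $\psi_{\text{OvA,log}}$ has $\phi(z)=\ln(1+e^{-z})$, and the hinge surrogate has $\phi(z)=\max\{0,1-z\}$. We write $\text{er}_D^{\text{0-1}}[h]=\mathbf P(h(X)\ne Y)$ and $\text{er}_D^\psi[\mathbf f]=\mathbf E[\psi(Y,\mathbf f(X))]$. A class in place of a function denotes the infimum over that class.

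**Realizability.** We call $D$ *$\mathcal H_{\text{lin}}$-realizable*, or linearly separable, if there are linear scores $\mathbf s^*$ such that, almost surely,

$$
s^*_Y(X)>s^*_k(X)\qquad\text{for all }k\ne Y. \tag{2}
$$

No uniform margin, boundedness or moment condition is imposed. This is the sense in which Zhang and Agarwal use realizability: (2) is exactly the assertion $\mathbf P(f^*_Y(X)>0)=1$ in their Appendix B. Readings that allow ties are addressed by Theorem 2 and Proposition 3 below.

## 3 One-vs-All Surrogates over $\mathcal F_{\text{spwlin}}$ Are $\mathcal H_{\text{lin}}$-Consistent under Realizability

The theorem of Zhang and Agarwal says that, for $\psi_{\text{OvA,log}}$ and realizable $D$, the excess 0-1 risk is at most $g(\text{excess surrogate risk})$. Here $g$ is strictly increasing and continuous at $0$, with $g(0)=0$. They obtain $g(z)=z/\ln2$. The logistic case of the following theorem gives $g(z)=z/(2\ln2)$.

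**Theorem 1.** *For every $\mathcal H_{\text{lin}}$-realizable $D$ and every $\mathbf f\in\mathcal F_{\text{spwlin}}$,*

$$
\text{er}_D^{\text{0-1}}[\operatorname{argmax}\circ\mathbf f]-\text{er}_D^{\text{0-1}}[\mathcal H_{\text{lin}}]
\;\le\;\frac1{2\phi(0)}\Big(\text{er}_D^\psi[\mathbf f]-\text{er}_D^\psi[\mathcal F_{\text{spwlin}}]\Big). \tag{3}
$$

The true model may also have ties with positive probability, provided that it resolves them by a fixed order.

**Theorem 2.** *Let the classifiers in $\mathcal H_{\text{lin}}$ break ties by a fixed order of the classes, and suppose that $Y=h^*(X)$ almost surely for some $h^*\in\mathcal H_{\text{lin}}$. Then (3) holds for every $\mathbf f\in\mathcal F_{\text{spwlin}}$.*

Some restriction on ties is necessary, and the constant cannot be improved.

**Proposition 3.** *Suppose that every measurable selection from $\operatorname{argmax}_y s_y(\mathbf x)$ is admitted to $\mathcal H_{\text{lin}}$. Let $\mathcal X=\mathbb R$, $n=2$ and $\psi=\psi_{\text{OvA,log}}$. Then there is a distribution labeled by a member of $\mathcal H_{\text{lin}}$ for which some $\mathbf f\in\mathcal F_{\text{spwlin}}$ has excess surrogate risk $0$ and excess 0-1 risk $1/3$.*

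**Proposition 4.** *For every $n\ge2$ and every $\phi$ as in Section 2, the constant $1/(2\phi(0))$ in Theorem 1 is the smallest possible.*

## 4 Proof of Theorem 1

*Proof.* By (2), $\text{er}_D^{\text{0-1}}[\mathcal H_{\text{lin}}]=0$. So (3) follows from the two parts below.

**Part 1: $\text{er}_D^\psi[\mathcal F_{\text{spwlin}}]=0$.** Build $\mathbf f^*$ from $\mathbf s^*$ by (1). For $t>0$, the scores $t\mathbf s^*$ give $t\mathbf f^*\in\mathcal F_{\text{spwlin}}$. By (2), almost surely,

$$
f^*_Y(X)>0\qquad\text{and}\qquad f^*_k(X)\le s^*_k(X)-s^*_Y(X)<0\quad(k\ne Y).
$$

Thus each of the $n$ terms of $\psi(Y,t\mathbf f^*(X))$ has the form $\phi(ta)$ with $a>0$. Such a term lies in $[0,\phi(0)]$ and tends to $0$ as $t\to\infty$. By bounded convergence, $\text{er}_D^\psi[t\mathbf f^*]\to0$.

**Part 2: $\text{er}_D^\psi[\mathbf f]\ge2\phi(0)\,\text{er}_D^{\text{0-1}}[\operatorname{argmax}\circ\mathbf f]$.** If a score vector $\mathbf u$ predicts $k\ne y$, then $u_y\le u_k$. Since $\phi$ is nonnegative, nonincreasing and convex,

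$$
\psi(y,\mathbf u)\;\ge\;\phi(u_y)+\phi(-u_k)\;\ge\;\phi(u_k)+\phi(-u_k)\;\ge\;2\phi(0).
$$

On a correct prediction, $\psi\ge0$. Put $(y,\mathbf u)=(Y,\mathbf f(X))$ and take expectations. $\square$

## 5 Conclusion

The proof uses the class $\mathcal F_{\text{spwlin}}$ only once. That class contains all positive multiples of a scoring function that is almost surely positive on the true label and negative on the others. For any class with this property, the same argument bounds the 0-1 risk by $1/(2\phi(0))$ times the excess surrogate risk.

# Appendix

## A Proof of Theorem 2

*Proof.* Again $\text{er}_D^{\text{0-1}}[\mathcal H_{\text{lin}}]=0$, and Part 2 above holds for every distribution. It remains to show that $\text{er}_D^\psi[\mathcal F_{\text{spwlin}}]=0$.

By (1), $-f_k\ge s_y-s_k\ge f_y$ whenever $k\ne y$. Hence every $\mathbf f\in\mathcal F_{\text{spwlin}}$ satisfies

$$
\psi(y,\mathbf f(\mathbf x))\le n\,\phi(f_y(\mathbf x)). \tag{4}
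$$

Let $\mathbf s^*$ be linear scores for $h^*$, and number the classes so that the smallest index wins a tie. Fix $c>0$. For $t>0$, build $\mathbf f^t$ from the linear scores $ts^*_k-ck$, so that

$$
f^t_Y(X)=\min_{k\ne Y}\big\{t\,\big(s^*_Y(X)-s^*_k(X)\big)+c\,(k-Y)\big\}.
$$

Almost surely, each expression in braces is nondecreasing in $t$ and at least $-cn$. If $k$ is not tied with $Y$, the expression tends to infinity. If $k$ is tied with $Y$, then $k>Y$ and the expression is at least $c$.

So $\phi(f^t_Y(X))$ is bounded by $\phi(-cn)$ and converges, as $t\to\infty$, to a limit that is at most $\phi(c)$. By (4) and bounded convergence, $\text{er}_D^\psi[\mathcal F_{\text{spwlin}}]\le n\phi(c)$. Now let $c\to\infty$. $\square$

## B Proof of Proposition 3

*Proof.* Let $X$ be uniform on $\{-1,0,1\}$, with label $2$ at $0$ and label $1$ at $\pm1$. This labeling is a selection from the argmax of the zero scores, so $\text{er}_D^{\text{0-1}}[\mathcal H_{\text{lin}}]=0$.

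The members of $\mathcal F_{\text{spwlin}}$ are the maps $\mathbf f(x)=(ax+b,\,-ax-b)$. By convexity,

$$
\text{er}_D^\psi[\mathbf f]=\tfrac23\big(\phi(b-a)+\phi(b+a)+\phi(-b)\big)\;\ge\;\tfrac23\big(2\phi(b)+\phi(-b)\big),
$$

with equality at $a=0$. The derivative of $2\phi(b)+\phi(-b)$ is $(e^b-2)/(1+e^b)$. Therefore $(a,b)=(0,\ln2)$ minimizes the surrogate risk. This minimizer predicts class $1$ everywhere, so its 0-1 risk is $1/3$. $\square$

## C Proof of Proposition 4

*Proof.* Take any $D$ with $Y=2$ almost surely. It is realizable, so both infima in (3) vanish, as shown in Section 4. For $T>0$, build $\mathbf f$ from the constant scores $s_1=1/T$, $s_2=0$ and $s_k=-T$ for $k\ge3$. Then $f_1=1/T$, $f_2=-1/T$ and $f_k=-T-1/T$ for $k\ge3$. The 0-1 risk is $1$. Since a finite convex function on $\mathbb R$ is continuous,

$$
\text{er}_D^\psi[\mathbf f]=2\phi(-1/T)+(n-2)\,\phi(T+1/T)\;\longrightarrow\;2\phi(0)\qquad(T\to\infty).
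$$

Hence (3) fails with any smaller constant. $\square$
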